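# Minimax Complexity of Nonlinear Programming with Stochastic Objective and Constraints on General Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to find an $\varepsilon$-stationary point of a smooth nonconvex problem whose objective and equality constraints are observed through a data stream. The samples may be dependent, biased, heavy-tailed or deterministic. We assume only that block averages obey a weak law of large numbers at some rate. We give a single-loop penalty method and a lower bound that match as functions of this rate and of the regularity constant of the constraints. They match up to constants, except for a polylogarithmic gap when the rate is close to $1/n$.

Three cases are worked out. Quasi-random samples of a sufficiently smooth integrand give complexity $\widetilde O(\varepsilon^{-2})$, below the $\varepsilon^{-3}$ barrier of independent sampling. Streams whose memory decays as $l^{-b}$ in the lag $l$ have complexity $\Theta(\varepsilon^{-1-1/b})$ for $b<1/2$ and $\Theta(\varepsilon^{-3})$ for $b>1/2$. For heavy-tailed $\beta$-mixing streams we find the optimal rate for every mixing profile.

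## 1 Introduction

Penalty methods are a standard tool for problems of the form

$$\min_{x\in X} f(x)\quad\text{subject to}\quad c(x)=0, \tag{P}$$

where $X\subseteq\mathbb R^d$ is closed and convex, and $f$ and $c=(c_1,\dots,c_m)$ are smooth and possibly nonconvex. We consider the situation in which both $f$ and $c$ are accessed by sampling. The main theorem of Alacaoglu and Wright [2, Theorem 3.1] gives complexity $\widetilde O(\varepsilon^{-5})$ for a single-loop method. The best bound known to us is $O(\varepsilon^{-3})$, obtained by Cui et al. [10] under stronger assumptions.

Both results require independent samples with finite variance, and the method of [2] can be misled without independence. It estimates $\nabla c(x)^\top c(x)$ by a product of two samples. Take $\tilde c(x,\zeta)=(1+\zeta)x+\zeta$ with uniform signs $\zeta$, so that $c(x)=x$. If the two signs have correlation $r>0$, the product has mean $(1+r)x+r$, which vanishes at an infeasible point.

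**Three cases.** Our theory covers general streams. We specialize it to the following ones in Section 4.

- **I. Quasi-random streams.** The user runs a simulator and may choose evenly spread inputs.
- **II. Long-memory streams.** The influence of past data fades only polynomially.
- **III. Heavy-tailed mixing streams.** The data are dependent and may have infinite variance.

**First-order stationarity.** With $N_X$ denoting the normal cone, define

$$\operatorname{res}(x,\lambda)=\mathsf d\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_X(x)\big)+\|c(x)\|.$$

We seek $(\bar x,\bar\lambda)$ with $\mathbb E\operatorname{res}(\bar x,\bar\lambda)\le\varepsilon$. This is the criterion of [2].

**Oracle model.** Write $H(x)=(\nabla f(x),\nabla c(x),c(x))$. Samples $\xi_1,\xi_2,\dots$ from a Polish space arrive one at a time. While $\xi_t$ is current, an *oracle call* at $x\in X$ returns an estimate $\tilde H(x,\xi_t)$ of $H(x)$. A *streaming algorithm* never returns to an earlier sample. Complexity means the number of samples read.

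**Algorithmic approach and contributions.** Suppose that an average of $n$ samples estimates values of $H$ to accuracy $\omega_0(n)$, and difference quotients of $H$ to accuracy $\omega_1(n)$. Let $\delta$ be the regularity constant of the constraints. We show that the best residual attainable with $K$ samples has order $\min\{1,\mathcal R(K)/\delta\}$, where

$$\mathcal R(K)=\min_{1\le n\le K}\max\Big\{\omega_0(n),\ \sqrt{n\,\omega_1(n)/K}\Big\}. \tag{1.1}$$

Theorem 2.1 is the upper bound. Theorem 3.1 is the lower bound, and it holds already for a known linear objective and one stochastic constraint. Theorem 5.1 removes the need to know $\omega_0$ and $\omega_1$, at a polylogarithmic cost.

Two facts drive the upper bound. First, a penalty step based on a filtered constraint value has a residual that is linear in the estimation errors, on every sample path. Second, a multiscale estimator reduces variance using only the triangle inequality, so it needs neither independence nor unbiasedness.

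### 1.1 Related Works

**Stochastic constraints.** Li et al. [16] obtain $O(\varepsilon^{-5})$ with a double-loop method. The method of [9] uses $O(\varepsilon^{-3})$ gradients and $O(\varepsilon^{-5})$ constraint values. The $O(\varepsilon^{-3})$ bound of [10] assumes $X=\mathbb R^d$, Lipschitz Hessians and a uniformly full-rank Jacobian. We need none of these. Curtis et al. [11] obtain $\widetilde O(\varepsilon^{-6})$ under weaker smoothness of the samples and survey the area. An SQP method for heavy-tailed noise appears in [23]. We know of no earlier complexity bound for (P) with dependent samples, and of none below $\varepsilon^{-3}$.

**General noise without functional constraints.** Markovian sampling is studied in [1, 7, 12, 13, 19]. For independent samples, optimal rates are given in [3] under finite variance and in [14] under heavy tails. Our Case III recovers their exponents when the samples are independent.

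**Techniques.** We use several existing devices:

- smoothing of the exact penalty [18];
- tracking of a function value by averaging with a Jacobian correction [5, 20];
- capped proximal steps [21] and truncated estimators [10];
- nested and tree-structured variance reduction [22, 4].

The lower bound adapts the chain function of [8], the coordinate hiding of [3] and the even/odd splitting of [7, 13].

**Notation.** Norms are Euclidean, and Frobenius for matrices. We write $P_X$ for projection onto $X$ and $\Pi_r$ for projection onto the ball of radius $r$ about the origin. We set $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The letter $C$ denotes absolute constants.

## 2 General Streams

### 2.1 Algorithm and the Main Result

We assume that, for all $x,y\in X$ and some $\delta\in(0,1]$,

$$\|H(x)\|\le1,\qquad \|H(x)-H(y)\|\le\|x-y\|,\qquad f(x_0)-\inf_Xf\le\Delta, \tag{A1}$$

$$\mathsf d\big(\nabla c(x)^\top c(x),-N_X(x)\big)\ge\delta\|c(x)\|. \tag{A2}$$

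The unit constants in (A1) are obtained by dividing $f$ and $c$ by a known bound. Condition (A2) is the regularity condition (A5) of [2]. As in that paper, it is used only at points generated by the algorithm.

A *modulus* is a nonincreasing function $\omega:\mathbb N\to(0,1]$ such that $\omega(1)=1$ and $n\omega(n)$ is nondecreasing. Fix moduli $\omega_0\le\omega_1$. Define the noise, its difference quotient (with $0/0=0$) and the delayed block average by

$$W(x,\xi)=\tilde H(x,\xi)-H(x),\qquad W(x,y,\xi)=\frac{W(x,\xi)-W(y,\xi)}{\|x-y\|},$$

$$\bar H_{t,n}(x)=\frac1n\sum_{j=t+n+1}^{t+2n}\tilde H(x,\xi_j).$$

Let $\bar W_{t,n}$ be the same average of $W$. Our only assumption on the stream is that, for some $\sigma\ge1$, all $t\ge0$, all $n\ge1$ and all $\mathcal F_t$-measurable $x,y\in X$,

$$\mathbb E\min\{1,\|\bar W_{t,n}(x)\|\}\le\sigma\omega_0(n),\qquad \mathbb E\min\{1,\|\bar W_{t,n}(x,y)\|\}\le\sigma\omega_1(n). \tag{A3}$$

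No moment of the noise is required. The second condition is vacuous when $\omega_1\equiv1$.

Choose $\gamma\in(0,1]$ such that $n^\gamma\omega_1(n)$ is nondecreasing; $\gamma=1$ always works. Put

$$\Gamma=\sum_{i=0}^{\lfloor\log_2K\rfloor}(i+1)^2\,2^{-(1-\gamma)i}.$$

Then $\Gamma$ is bounded by a constant depending on $\gamma$ if $\gamma<1$, and $\Gamma=O(\log^3K)$ in all cases.

**The estimator.** Let $n=2^I$, and let $\hat x_t$ be the iterate at the arrival of $\xi_t$. For levels $i=0,\dots,I$ and times $t\ge2n$, set

$$M_i=2n\,2^{-i},\qquad n_i=\lfloor n\,2^{-i}(i+1)^{-2}\rfloor,\qquad a_i=a_i(t)=M_i(\lfloor t/M_i\rfloor-1).$$

Thus $\hat x_{a_0},\dots,\hat x_{a_I}$ are successively more recent iterates. We estimate $H$ at the oldest one and add estimates of the successive differences:

$$\begin{aligned}
D_0&=\Pi_1\big(\bar H_{a_0,n}(\hat x_{a_0})\big),\\
D_i&=\Pi_{\|\hat x_{a_i}-\hat x_{a_{i-1}}\|}\big(\bar H_{a_i,n_i}(\hat x_{a_i})-\bar H_{a_i,n_i}(\hat x_{a_{i-1}})\big)\qquad(1\le i\le I),\\
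h_t&=(g_t,J_t,\hat c_t)=\Pi_1(D_0+\dots+D_I).
\end{aligned} \tag{2.1}$$

We set $D_i=0$ if $n_i=0$. The block averages are accumulated as the samples arrive.

> **Algorithm 1** (Filtered Penalty Method with Multiscale Variance Reduction)
>
> **Input:** $x_0\in X$, a budget $K\ge4$, a power of two $n\le K/4$, $\mu\in[1/K,1]$ and $\theta\in(0,1/2]$.
>
> Set $v=1/(K\mu)$, $S=\lceil1/(K\mu^3)\rceil$, $\eta=v/S$, $T=S(K-2n+1)$ and $u_0=0$. Set $\hat x_t=x_0$ for $t<2n$, and read $\xi_1,\dots,\xi_{2n-1}$.
>
> **For** $k=0,\dots,T-1$, with $t=2n+\lfloor k/S\rfloor$:
>
> 1. If $S$ divides $k$, set $\hat x_t=x_k$, read $\xi_t$ and form $h_t$ by (2.1).
> 2. $y_k=\Pi_1(u_k/\mu)$ and $z_k=P_X(x_k-\theta g_t-J_t^\top y_k)$.
> 3. $x_{k+1}=x_k+\Pi_\eta(z_k-x_k)$.
> 4. $u_{k+1}=(1-\eta)u_k+\eta\hat c_t+J_t(x_{k+1}-x_k)$.
>
> **Output:** $(\bar x,\bar\lambda)=(z_k,y_k/\theta)$ for an independent, uniformly random $k$.

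**Theorem 2.1.** *Let (A1)–(A3) hold and let $\theta\le\delta/2$. Algorithm 1 reads $K$ samples, makes at most $2K$ oracle calls and at most $K+\mu^{-3}$ projections onto $X$, and satisfies*

$$\mathbb E\operatorname{res}(\bar x,\bar\lambda)\le\frac C\theta\Big((1+\theta\Delta)\mu+\sigma\omega_0(n)+\sigma\Gamma\,\frac{n\omega_1(n)}{K\mu}\Big). \tag{2.2}$$

*In particular, let $n^*$ attain the minimum in (1.1). Take $\mu=\mathcal R(K)$, and let $n$ be the largest power of two not exceeding $\min\{n^*,K/4\}$. Then*

$$\mathbb E\operatorname{res}(\bar x,\bar\lambda)\le C(\sigma\Gamma+\theta\Delta)\,\frac{\mathcal R(K)}{\theta}. \tag{2.3}$$

**Remark 2.2.** For $\varepsilon<1$, let $n_\varepsilon=\min\{n:\omega_0(n)\le\varepsilon\}$, which is the cost of estimating one value of $H$. We have $\mathcal R(K)\le\varepsilon$ exactly when $K\ge\max\{n_\varepsilon,\ n_\varepsilon\omega_1(n_\varepsilon)\varepsilon^{-2}\}$. Since $\omega_1(n_\varepsilon)\ge\omega_0(n_\varepsilon)\ge\varepsilon/2$, this threshold has order

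$$n_\varepsilon\,\omega_1(n_\varepsilon)\,\varepsilon^{-2}. \tag{2.4}$$

If $\omega_0=\omega_1$, its order is $n_\varepsilon/\varepsilon$. Solving (P) then costs as much as estimating $1/\varepsilon$ means.

**Remark 2.3.** If $\omega_0(n)\ge n^{-1/2}$ for all $n$, then $\mathcal R(K)^3\ge1/K$ and hence $S=1$. Each iteration then uses one new sample and one projection, with at most two oracle calls on average. The assumptions of [2, Theorem 3.1] give $\omega_0=\omega_1=n^{-1/2}$, so its $\widetilde O(\varepsilon^{-5})$ becomes $O(\varepsilon^{-3})$.

### 2.2 Analysis

An error of size $\mu$ in the constraint value can change the multiplier $y_k$ by a constant. We therefore never compare $y_k$ with an exact penalty multiplier. Instead, we evaluate the potential at $u_k$, which step 4 moves only slowly toward new estimates.

Let $e_k=\|h_t-H(x_k)\|$. Define

$$\nu_k=x_k-\theta g_t-J_t^\top y_k-z_k\in N_X(z_k),$$

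$$\rho_k=\theta^{-1}\big\|\theta\nabla f(z_k)+\nabla c(z_k)^\top y_k+\nu_k\big\|+\|c(z_k)\|.$$

Then $\rho_k\ge\operatorname{res}(z_k,y_k/\theta)$. The next two lemmas are proved in Appendix A.

**Lemma 2.4.** *Let (A1) and (A2) hold and let $\theta\le\delta/2$. For any sequence with $\|h_t\|\le1$,*

$$\frac\theta T\sum_{k<T}\rho_k\le(62+22\theta\Delta)\mu+\frac{54}T\sum_{k<T}e_k.$$

**Lemma 2.5.** *A streaming algorithm can compute (2.1) with at most $2K$ oracle calls, storing $O(\log K)$ vectors and Jacobians. Under (A1) and (A3), for every $k$,*

$$\mathbb Ee_k\le2\sigma\omega_0(n)+16\sigma\Gamma\,v\,n\omega_1(n).$$

*Proof of Theorem 2.1.* The two lemmas give (2.2), with $\rho_k$ in place of the residual. The number of projections is $T\le KS\le K+\mu^{-3}$.

The choice $\mu=\mathcal R(K)$ is admissible because $K^{-1/2}\le\mathcal R(K)\le1$. Since $n^*/8\le n\le n^*$, we have $\omega_0(n)\le8\omega_0(n^*)\le8\mu$ and $n\omega_1(n)\le n^*\omega_1(n^*)\le K\mu^2$. Substituting these in (2.2) gives (2.3). ∎

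## 3 Lower Bound

### 3.1 Main Result

The lower bound applies to randomized streaming algorithms. They may observe $\xi_t$ and make any number of adaptive calls per sample, provided that the total is bounded independently of the dimension.

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ with the following property. Fix moduli $\omega_0\le\omega_1$, a budget $K$ and $\delta\in(0,1/4]$. For every streaming algorithm, there is an instance satisfying (A1)–(A3) with $\sigma=1$ and $\Delta=1/\delta$ on which*

$$\mathbb E\operatorname{res}(\bar x,\bar\lambda)\ge\kappa\min\{1,\mathcal R(K)/\delta\}. \tag{3.1}$$

*The instance has a known linear objective and a single constraint.*

The pair $(x_0,0)$ has residual at most $2$. Together with (2.3) for $\theta=\delta/2$, this shows that (3.1) is tight up to a factor $O(\Gamma)$. That factor is a constant when $\gamma<1$.

### 3.2 Analysis

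An *$(n,s)$-stream* is a stationary sequence in $\{-1,0,1\}$ such that

$$\mathbb P(\xi_t=1)=\mathbb P(\xi_t=-1)=s>0,\qquad \mathbb P\big(\xi_{t+1}\notin\{0,\xi_t\}\big)\le\frac1{4n}.$$

The variables $Z_\pm(\xi)=s^{-1}\mathbf 1\{\xi=\pm1\}-1$ then have mean zero. Appendix B constructs a constraint on which each step of progress requires a change of sign in the stream.

**Lemma 3.2.** *Let $n$ be the least positive integer with $\omega_0(n)\le\sqrt{n\omega_1(n)/K}$. Fix any $(n,s)$-stream and $\delta\le1/4$. For every streaming algorithm, (3.1) holds on some instance with a known linear objective and one constraint. This instance satisfies (A1) and (A2) with $\Delta=1/\delta$, and its noise is*

$$W(x,\xi)=Z_+(\xi)A_+(x)+Z_-(\xi)A_-(x),$$

*where the maps $A_\pm$ are bounded by $\omega_0(n)/16$ and are $\omega_1(n)/16$-Lipschitz.*

*Proof of Theorem 3.1.* Let the stream alternate between $4n$ values $+1$ and $4n$ values $-1$, with a uniformly random phase. This is an $(n,1/2)$-stream with $Z_\pm(\xi)=\pm\xi$. An average of $l$ consecutive terms has absolute value at most $\min\{1,4n/l\}$. For $j=0,1$, the corresponding block error in (A3) is therefore at most

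$$\tfrac18\,\omega_j(n)\min\{1,4n/l\}\le\omega_j(l),$$

uniformly in $x$ and $y$. Lemma 3.2 now gives the result. ∎

## 4 The Three Cases

We normalize the noise level to one. A different level changes only $\sigma$.

**Case I.** The stream is the Halton sequence in $[0,1]^D$, and $\int W(x,\xi)\,d\xi=0$. For all $x,y$ and every unit vector $e$, the functions $\langle e,W(x,\cdot)\rangle$ and $\langle e,W(x,y,\cdot)\rangle$ have Hardy–Krause variation at most $1$.

**Case II.** Fix $b>0$ with $b\ne1/2$. For all $t\ge0$, $l\ge1$ and $\mathcal F_t$-measurable $x,y$, both $V=W(x,\xi_{t+l})$ and $V=W(x,y,\xi_{t+l})$ satisfy

$$\mathbb E\|V\|^2\le1,\qquad \mathbb E\big\|\mathbb E[V\mid\mathcal F_t]\big\|^2\le l^{-2b}.$$

**Case III.** The stream is stationary. For all $t$ and $l$, the joint law of $(\xi_j)_{j\le t}$ and $(\xi_j)_{j\ge t+l}$ is within total variation distance $\beta(l)$ of the product of its marginals. Here $\beta:\mathbb N\to[0,1]$ is nonincreasing and tends to zero. For deterministic $x,y$,

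$$\mathbb EW(x,\xi_1)=0,\qquad \mathbb E\|W(x,\xi_1)\|^p\le1,\qquad \mathbb E\|W(x,y,\xi_1)\|^q\le1,$$

where $p\in(1,2]$ and $q\in[1,p]$. Define

$$\varsigma(n)=\min_{l\ge1}\max\{l/n,\beta(l)\},\qquad \tau(r)=\min\{l:\beta(l)\le r\}.$$

**Theorem 4.1.** *Assumption (A3) holds with the moduli below, and $\sigma$ depends only on $D$ or $b$. For fixed $\delta$ and $\Delta$, Algorithm 1 has the stated complexity, up to a constant rescaling of $\varepsilon$.*

| Case | Moduli | Samples and oracle calls |
|---|---|---|
| I | $\omega_0=\omega_1=(1+D^{-1}\ln n)^D/n$ | $\widetilde O(\varepsilon^{-2})$ |
| II | $\omega_0=\omega_1=n^{-\min\{b,1/2\}}$ | $O(\varepsilon^{-1-\max\{1/b,\,2\}})$ |
| III | $\omega_0=\varsigma^{1-1/p}$, $\omega_1=\varsigma^{1-1/q}$ | $O\big(\tau(\varepsilon^{p/(p-1)})\,\varepsilon^{-2-p/(q(p-1))}\big)$ |

*In Cases II and III, the lower bound (3.1) holds on instances belonging to that case. These two sample complexities are therefore optimal.*

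The proof is in Appendix C.

**Remark 4.2.** In Case I, the number of oracle calls is, up to logarithms, that of smooth nonconvex minimization with exact gradients [8]. The bound on the number of projections remains $\widetilde O(\varepsilon^{-3})$.

In Case II, dependence does not affect the rate once $b>1/2$. By comparison, discarding samples until the bias bound falls below $\varepsilon$ would multiply the cost by $\varepsilon^{-1/b}$.

In Case III with $p=q=2$, geometric mixing gives $\Theta(\varepsilon^{-3}\log(1/\varepsilon))$, and $\beta(l)=l^{-a}$ gives $\Theta(\varepsilon^{-3-2/a})$.

## 5 Extensions

### 5.1 Unknown Moduli

Let $\Lambda=\lceil\log_2K\rceil+1$ and $K'=\lfloor K/(2\Lambda^2)\rfloor$, and suppose that $K'\ge4$. Consider all pairs of powers of two $(n,\mu)$ with $1\le n\le K'/4$ and $K'^{-1/2}\le\mu\le1$. There are at most $\Lambda^2$ such pairs. Give each its own segment of $2K'$ samples.

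Run Algorithm 1 on the first half of the segment, ending at time $t$. Estimate the quantity $\rho_k$ of its output by substituting $\Pi_1(\bar H_{t,\lfloor K'/2\rfloor}(z_k))$ for $H(z_k)$. Return the output with the smallest estimate.

**Theorem 5.1.** *This procedure uses no knowledge of $\omega_0,\omega_1,\sigma,\gamma$ or $\Delta$. It makes $O(K)$ oracle calls and $O(K^{3/2})$ projections. Under (A1)–(A3) with $\theta\le\delta/2$,*

$$\mathbb E\operatorname{res}(\bar x,\bar\lambda)\le C(\sigma\Gamma+\theta\Delta)\,\Lambda^3\,\frac{\mathcal R(K)}\theta.$$

The proof is in Appendix D.

### 5.2 Unknown Budget and Regularity Constant

Either method can be restarted with doubling budgets, always reporting the last completed output. After $K$ samples, that output comes from a run with budget at least $K/4$, for $K$ beyond the first run. By (D.1), this costs only a constant factor. If $\delta$ is unknown, the choice $\theta=1/\log_2K$ is admissible for all sufficiently large $K$ and costs one more logarithm.

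## Appendix A General Streams

### A.1 Proof of Lemma 2.4

Write $s_k=x_{k+1}-x_k$, $r_k=\|z_k-x_k\|$ and $e_k'=\|u_k-c(x_k)\|$. A bar denotes the average over $k<T$. The parameters satisfy $\eta\le\mu^2\le1$ and $\eta T\ge1/(2\mu)$. We have $\|s_k\|\le\eta$, and induction gives $x_k\in X$ and $\|u_k\|\le2$.

**Tracking error.** By step 4,

$$\begin{aligned}u_{k+1}-c(x_{k+1})={}&(1-\eta)(u_k-c(x_k))+\eta(\hat c_t-c(x_k))+(J_t-\nabla c(x_k))s_k\\&-\big[c(x_{k+1})-c(x_k)-\nabla c(x_k)s_k\big].\end{aligned}$$

Hence $e'_{k+1}\le(1-\eta)e_k'+2\eta e_k+\eta^2/2$. Summing and using $e_0'\le1$ gives

$$\bar e'\le\frac1{\eta T}+2\bar e+\frac\eta2\le3\mu+2\bar e. \tag{A.1}$$

**One-iteration inequality.** Let $\varphi(u)=\max_{\|y\|\le1}\{\langle y,u\rangle-\mu\|y\|^2/2\}$. This function is nonnegative and $1$-Lipschitz, and $\varphi(0)=0$. Its gradient $\Pi_1(u/\mu)$ is $1/\mu$-Lipschitz. Since $u_{k+1}=u_k+J_ts_k+\eta(\hat c_t-u_k)$,

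$$\varphi(u_{k+1})\le\varphi(u_k)+\langle J_t^\top y_k,s_k\rangle+\frac{\eta^2}{2\mu}+\eta(e_k+e_k').$$

Smoothness of $f$ gives

$$\theta f(x_{k+1})\le\theta f(x_k)+\langle\theta g_t,s_k\rangle+\eta e_k+\eta^2/2.$$

The projection in step 2 gives $\langle\theta g_t+J_t^\top y_k,z_k-x_k\rangle\le-r_k^2$. Therefore

$$\langle\theta g_t+J_t^\top y_k,s_k\rangle\le-r_k\min\{r_k,\eta\}\le-\eta r_k+\eta^2/4.$$

Adding these inequalities, we find that $Y_k=\theta f(x_k)+\varphi(u_k)$ satisfies

$$Y_{k+1}\le Y_k-\eta r_k+\eta(2e_k+e_k'+2\mu).$$

Now sum over $k$, and use $Y_0-Y_T\le\theta\Delta$ and (A.1):

$$\bar r\le(5+2\theta\Delta)\mu+4\bar e. \tag{A.2}$$

**Stationarity and feasibility.** Put

$$E_k=\|\theta\nabla f(z_k)+\nabla c(z_k)^\top y_k+\nu_k\|,\qquad E_k'=\|c(z_k)-u_k\|.$$

We have $\theta g_t+J_t^\top y_k+\nu_k=x_k-z_k$ and $\|h_t-H(z_k)\|\le e_k+r_k$. It follows that

$$E_k\le3r_k+2e_k,\qquad E_k'\le r_k+e_k'.$$

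Let $m_k=\max\{\mu,\|u_k\|\}$, so that $u_k=m_ky_k$. Note that $m_k\le2$ and $m_k\le\mu+E_k'+\|c(z_k)\|$. Since $m_k\nu_k\in N_X(z_k)$, condition (A2) yields

$$\begin{aligned}\delta\|c(z_k)\|&\le\|\nabla c(z_k)^\top c(z_k)+m_k\nu_k\|\le E_k'+m_k(E_k+\theta)\\&\le E_k'+2E_k+\theta\big(\mu+E_k'+\|c(z_k)\|\big).\end{aligned}$$

Because $\theta\le\delta/2$, this gives $\theta\|c(z_k)\|\le2E_k+2E_k'+\mu$. Thus

$$\theta\rho_k\le3E_k+2E_k'+\mu\le11r_k+6e_k+2e_k'+\mu.$$

Averaging and substituting (A.1) and (A.2) proves the lemma. ∎

### A.2 Proof of Lemma 2.5

**Cost.** The definition of $a_i$ gives $t-2M_i<a_i\le t-M_i$. The index $a_{i-1}$ is determined by $a_i$, and $a_i-a_{i-1}\in\{M_i,2M_i\}$. Hence both evaluation points of level $i$ are known at time $a_i$. Its samples arrive after that time, and no later than $a_i+2n_i\le a_i+M_i\le t$.

Each level therefore stores only a constant number of points and running sums. Level $0$ makes $n$ calls per $2n$ samples, and level $i\ge1$ makes at most $2n_i$ calls per $M_i$ samples. The total is at most $K\big(\frac12+\sum_{i\ge1}(i+1)^{-2}\big)\le2K$.

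**Error.** If $\|A\|\le r$ and $r>0$, then

$$\|\Pi_r(A')-A\|\le2r\min\{1,\|A'-A\|/r\}.$$

By (A1) and (A3), this gives $\mathbb E\|D_0-H(\hat x_{a_0})\|\le2\sigma\omega_0(n)$.

The points $\hat x_t$ move by at most $v$ per sample, so $\|\hat x_{a_i}-\hat x_{a_{i-1}}\|\le2M_iv$. With the convention $\omega_1(0)=1$, we obtain in the same way

$$\mathbb E\big\|D_i-\big(H(\hat x_{a_i})-H(\hat x_{a_{i-1}})\big)\big\|\le4\sigma M_iv\,\omega_1(n_i).$$

In all cases $n/\max\{n_i,1\}\le2^{i+1}(i+1)^2$. By the choice of $\gamma$,

$$\omega_1(n_i)\le2\cdot2^{\gamma i}(i+1)^2\omega_1(n).$$

The expected error of level $i\ge1$ is thus at most $16\sigma v\,n\omega_1(n)\,(i+1)^22^{-(1-\gamma)i}$.

The quantities estimated by $D_0,\dots,D_I$ sum to $H(\hat x_{a_I})$. Since $M_I=2$, we have $\|x_k-\hat x_{a_I}\|\le4v\le4v\,n\omega_1(n)$, which is covered by the term $i=0$ of $\Gamma$. The last projection in (2.1) cannot increase the distance to $H(x_k)$. The triangle inequality completes the proof. ∎

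## Appendix B Lower Bound: Proof of Lemma 3.2

The integer $n$ is at most $K$, because $\omega_0(K)\le\sqrt{\omega_1(K)}$. If $n\ge2$, its minimality gives $\mathcal R(K)\le\omega_0(n-1)\le2\omega_0(n)$. The bound $\mathcal R(K)\le2\omega_0(n)$ also holds if $n=1$. Set $\alpha_j=\omega_j(n)/16$ and $L=\lceil K/n\rceil+1\le3K/n$.

### B.1 The chain

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\phi(r)=2+\arctan r$ and $\chi(r)=\min\{1,\max\{0,2-4r\}\}$. For $w\in\mathbb R^L$, with $w_0=1$, define

$$F_i(w)=\psi(-w_{i-1})\phi(-w_i)-\psi(w_{i-1})\phi(w_i),\qquad F=\sum_{i=1}^LF_i,$$

$$G_i=(\nabla F_i,F_i),\qquad \Theta_i(w)=\chi\Big(\max_{j\ge i}|w_j|\Big),\qquad G_\pm=\sum_{i:\,(-1)^i=\pm1}\Theta_iG_i.$$

Each $F_i$ depends on at most two adjacent coordinates and is bounded, together with its first two derivatives. The product $\Theta_iG_i$ vanishes unless $|w_{i-1}|>1/2$ and $\max_{j\ge i}|w_j|<1/2$. At any point, at most one index has this property. Hence there is an absolute constant $B\ge1$ such that

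$$|F|\le BL,\qquad \|\nabla F\|\le B\sqrt L,\qquad \|G_\pm\|\le B,$$

and both $\nabla F$ and $G_\pm$ are $B$-Lipschitz.

Suppose that $|w_L|<1$, and let $i$ be the first index with $|w_i|<1$. Then $\partial_iF_i=-1/(1+w_i^2)$, and $\partial_iF_{i+1}\le0$ if $i<L$. So

$$|w_i|<1\quad\text{and}\quad\partial_iF(w)\le-1/2. \tag{B.1}$$

### B.2 The instance

Put

$$a=\frac1{2B}\min\{\alpha_0,\sqrt{\alpha_1/L}\},\qquad \ell=\frac{aB}{\alpha_1}.$$

Then $\ell\le1$ because $\alpha_0\le\alpha_1$. The choice of $n$ gives $a=\omega_0(n)/(32B)\ge\mathcal R(K)/(64B)$.

For $U\in\mathbb R^{d\times L}$ with orthonormal columns $U_j$, let $w=U^\top x/\ell$ and $\Phi(x)=a\ell F(w)$. We have $|\Phi|\le1/4$ and $\|\nabla\Phi\|\le1/8$, and $\nabla\Phi$ is $\alpha_1$-Lipschitz. In the variables $(x,\zeta)$, starting from the origin, take

$$f=\zeta/4,\qquad c=\Phi(x)-\delta\zeta,\qquad X=\{\|x\|\le5B\ell\sqrt L\}\times\{|\zeta|\le1/(2\delta)\}.$$

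The bounds on $\Phi$ and $\delta\le1/4$ give (A1) with $\Delta=1/\delta$.

To check (A2), note that the last coordinate of $\nabla c^\top c$ is $-\delta c$. The last coordinate of a normal vector is zero if $|\zeta|<1/(2\delta)$. If $|\zeta|=1/(2\delta)$, it is zero or has the sign of $\zeta$. In that case $-c$ also has the sign of $\zeta$, and $|c|\ge1/4$. No cancellation can occur, so (A2) holds.

Define

$$\tilde G(w,\xi)=\sum_{i=1}^L\big(1+Z_{(-1)^i}(\xi)\Theta_i(w)\big)G_i(w).$$

The oracle reports $(\nabla\Phi,\Phi)$ as the image of $\tilde G$ under the linear map $(g,r)\mapsto(aUg,a\ell r)$. It reports all other terms exactly. This map has norm at most $a$. The noise therefore has the required form, with $\|A_\pm\|\le aB\le\alpha_0$ and Lipschitz constant at most $aB/\ell=\alpha_1$.

### B.3 The residual before the end of the chain

Suppose that $|w_L|<1$. Normal vectors to the ball have the form $\nu=ra\,x/\ell$ with $r\ge0$, and $r>0$ is possible only on the boundary.

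- If $r\le1/4$, then (B.1) gives $\langle U_i,\nabla\Phi+\nu\rangle\le-a/4$.
- If $r>1/4$, then $\|\nabla\Phi+\nu\|\ge a(\frac54-1)B\sqrt L\ge a/4$.

Now take any multiplier $\lambda$. If $|\zeta|=1/(2\delta)$, then $|c|\ge1/4$. Otherwise, the last coordinate of the stationarity residual is $1/4-\lambda\delta$. This is at least $1/8$ unless $\lambda>1/(8\delta)$, in which case the $x$-part has norm at least $\lambda a/4$. We conclude that

$$|w_L|<1\quad\Longrightarrow\quad\operatorname{res}\ge\min\{1/8,\ a/(32\delta)\}. \tag{B.2}$$

### B.4 Progress of an algorithm

Define $r_0=0$ and $r_t=r_{t-1}+\mathbf 1\{\xi_t=(-1)^{r_{t-1}+1}\}$. Then $\xi_t\ne(-1)^{r_t+1}$ for all $t\ge1$. An increase at a time $t\ge2$ therefore forces $\xi_t\notin\{0,\xi_{t-1}\}$. By Markov's inequality,

$$\mathbb P(r_K\ge L)\le\mathbb P(r_K-r_1\ge K/n)\le1/4.$$

Fix the algorithm's random seed and a realization of the stream with $r_K<L$. Draw $U$ uniformly at random.

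Suppose that a query at time $t$ has $|w_j|\le1/4$ for all $j>r_t$. In $\tilde G(w,\xi_t)$, the term $i=r_t+1$ has weight zero, and all later terms vanish. The earlier terms do not change if we set $w_j=0$ for $j>r_t$. So the answer equals the *truncated answer*, which keeps only the terms $i\le r_t$ and sets those coordinates to zero. The truncated answer depends on $U$ only through $U_1,\dots,U_{r_t}$.

Consider an auxiliary run in which every query receives the truncated answer. Regard the output as one more query at time $K$. In this run, each query at time $t$ is a function of $U_1,\dots,U_{r_t}$. Given these columns, each $U_j$ with $j>r_t$ is uniform on the unit sphere of a subspace of dimension at least $d-L$. Hence $\mathbb Ew_j^2\le25B^2L/(d-L)$.

Let $Q$ bound the number of oracle calls. By Chebyshev's inequality and a union bound, all these coordinates satisfy $|w_j|\le1/4$ with probability at least

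$$1-\frac{400B^2L^2(Q+1)}{d-L}.$$

This is at least $1/2$ for large $d$. On this event, the true and auxiliary runs coincide by induction over the queries, and the output has $|w_L|\le1/4$.

The bound in (B.2) thus applies with probability at least $3/8$. Some fixed $U$ gives an expected residual at least as large as the average over $U$. This proves (3.1). ∎

## Appendix C The Three Cases: Proof of Theorem 4.1

### C.1 Case I

We use the classical discrepancy argument [15] on an arbitrary block of $n$ consecutive indices. Let $b_1,\dots,b_D$ be the pairwise coprime Halton bases. An *elementary box* is a product of $b_i$-adic intervals of lengths $b_i^{-k_i}$. By the Chinese remainder theorem, the indices of the points in such a box form one residue class modulo $\prod_ib_i^{k_i}$. The number of points of the block in the box therefore differs from $n$ times its volume by at most $1$.

Given a box anchored at the origin, round its corner down and up to $\lceil\log_{b_i}n\rceil$ digits in coordinate $i$. The two resulting boxes differ in volume by at most $D/n$. Each is a disjoint union of $O(\log^D(2n))$ elementary boxes. So the block has star discrepancy $O(\log^D(2n)/n)$, with a constant depending on $D$ when the bases are the first $D$ primes.

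The Koksma–Hlawka inequality [15] bounds the integration error by the star discrepancy times the Hardy–Krause variation. Taking the supremum over unit vectors $e$ proves (A3). Finally, $n=K$ in (1.1) gives $\mathcal R(K)\le\sqrt{\omega_1(K)}=\widetilde O(K^{-1/2})$.

### C.2 Case II

**Upper bound.** We use a dyadic version of the mixingale decomposition [17]. Let $V_j$, for $t+n<j\le t+2n$, be the terms of either average in (A3). Let $l^*$ be the largest power of two not exceeding $n$. Then

$$V_j=\big(V_j-\mathbb E[V_j\mid\mathcal F_{j-1}]\big)+\sum_{l=1,2,4,\dots,l^*/2}V_{j,l}+\mathbb E[V_j\mid\mathcal F_{j-l^*}],$$

where $V_{j,l}=\mathbb E[V_j\mid\mathcal F_{j-l}]-\mathbb E[V_j\mid\mathcal F_{j-2l}]$. The points $x,y$ are measurable with respect to every $\sigma$-field that appears here.

The first terms are martingale differences, so their average has $L^2$ norm at most $n^{-1/2}$. Each $V_{j,l}$ has $L^2$ norm at most $l^{-b}$ and is orthogonal to $V_{j',l}$ when $|j-j'|\ge l$. The average of the $V_j$ therefore has $L^2$ norm at most

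$$n^{-1/2}+\sum_{l}l^{-b}\sqrt{2l/n}+(n/2)^{-b}=O\big(n^{-\min\{b,1/2\}}\big).$$

This proves (A3). The complexity follows from (2.3) and (2.4) with $\gamma=1/2$.

**Lower bound.** For $b<1/2$, apply Lemma 3.2 to the stationary chain on $\{\pm1\}$ that flips with probability $1/(4n)$. Both choices of $V$ have norm at most $n^{-b}/8$. Their conditional means at lag $l$ have norm at most

$$\tfrac18n^{-b}e^{-l/(2n)}\le\tfrac18n^{-b}(2n/l)^b\le l^{-b}.$$

For $b>1/2$, use the construction in Section C.3 with $\beta\equiv0$ and $p=q=2$. Its samples are independent, so it belongs to Case II.

### C.3 Case III

We have $\varsigma(1)=1$, the function $\varsigma$ is nonincreasing, and $n\varsigma(n)$ is nondecreasing. So $\omega_0$ and $\omega_1$ are moduli, and we may take $\gamma=1/2$.

**Upper bound.** First fix a deterministic $x$, and write $V(\xi)=W(x,\xi)$. The average of $k$ independent copies of $V$ has expected norm at most $3k^{1/p-1}$. To see this, split $V$ according to whether $\|V\|\le k^{1/p}$, and center both parts. The average of the bounded parts has $L^2$ norm at most $k^{1/p-1}$. Each remaining part has $L^1$ norm at most $2k^{1/p-1}$.

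We use Berbee's coupling lemma [6] in the following form. Suppose that, for every $j$, the joint law of $(X_1,\dots,X_{j-1})$ and $X_j$ is within total variation distance $r$ of the product of its marginals. Then there are independent variables $X_j^*$, with the same laws as the $X_j$, such that $\mathbb P(X_j^*\ne X_j)\le r$.

Let $l\le n$ attain the minimum defining $\varsigma=\varsigma(n)$. Split the block into residue classes modulo $l$. Each class has at least $1/(2\varsigma)$ elements, and the coupling applies to it with $r=\beta(l)\le\varsigma$. By Hölder's inequality, replacing a term by its coupled copy costs at most $2\varsigma^{1-1/p}$ in $L^1$. The block average is a convex combination of the class averages, so

$$\mathbb E\|\bar W_{t,n}(x)\|\le(2+3\sqrt2)\,\varsigma^{1-1/p}.$$

Now let $x$ be $\mathcal F_t$-measurable. The integrand in (A3) lies in $[0,1]$. Making the block independent of $\mathcal F_t$ changes its expectation by at most $\beta(n+1)\le\varsigma$. This proves the first part of (A3) with $\sigma=8$. The second part follows in the same way, with $q$ in place of $p$.

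For $r=\varepsilon^{p/(p-1)}$, we have $n_\varepsilon=\lceil\tau(r)/r\rceil$ and $r/2\le\varsigma(n_\varepsilon)\le r$. So (2.4) has order $\tau(r)\,r^{-1/q}\varepsilon^{-2}$, as claimed.

**Lower bound.** Take $n$ from Lemma 3.2, and let $l\le n$ be the least positive integer with $\beta(l)\le l/n$. Then $\varsigma(n)\le l/n$.

Let $(\mathsf m_j)_{j\in\mathbb Z}$ be independent marks, equal to each of $\pm1$ with probability $1/(8n)$ and to $0$ otherwise. Let $\xi_t$ be the last nonzero mark among $\mathsf m_{t-l+1},\dots,\mathsf m_t$, or $0$ if there is none. The event $\xi_{t+1}\notin\{0,\xi_t\}$ requires $\mathsf m_{t+1}\ne0$. So this is an $(n,s)$-stream with

$$s=\tfrac12\Big(1-\big(1-\tfrac1{4n}\big)^l\Big)\ge\frac l{16n}\ge\frac{\varsigma(n)}{16}.$$

At lags $k\ge l$, the past and the future are independent. At lags $k<l$, they share at most $l-1$ marks. Setting the shared marks to zero in the future makes it independent of the past, and changes it with probability at most $(l-1)/(4n)$. The mixing coefficient at such a lag is therefore at most

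$$\frac{l-1}{2n}\le\beta(l-1)\le\beta(k),$$

where the first inequality uses the minimality of $l$.

Finally, $\|Z_\pm\|_{L^p}\le2s^{1/p-1}\le8/\omega_0(n)$, and likewise $\|Z_\pm\|_{L^q}\le8/\omega_1(n)$. The instance of Lemma 3.2 thus satisfies the moment conditions of Case III. ∎

## Appendix D Extensions: Proof of Theorem 5.1

We first show that

$$\mathcal R(K')\le\sqrt{K/K'}\;\mathcal R(K)\qquad\text{for }K'\le K. \tag{D.1}$$

Let $n^*$ be optimal for $K$. If $n^*\le K'$, use $n^*$ in the definition of $\mathcal R(K')$. Otherwise use $n=K'$. Both terms in (1.1) are then at most $\sqrt{\omega_1(K')}\le\sqrt{n^*\omega_1(n^*)/K'}$, which proves (D.1).

Assumption (A3) is uniform in $t$, so it applies to every segment. One pair in the grid has the value of $n$ prescribed in Theorem 2.1 for budget $K'$, and has $\mathcal R(K')\le\mu\le2\mathcal R(K')$. By Lemmas 2.4 and 2.5, the value $\rho^*$ of its output satisfies

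$$\mathbb E\rho^*\le C(\sigma\Gamma+\theta\Delta)\mathcal R(K')/\theta.$$

Condition on the random output indices, which are independent of the stream. Each $\rho_k$ is a $(2/\theta)$-Lipschitz function of $H(z_k)$. By (A3), its estimate $\hat\rho$ satisfies

$$\mathbb E|\hat\rho-\rho|\le\frac{4\sigma}\theta\,\omega_0(\lfloor K'/2\rfloor)\le\frac{12\sigma}\theta\,\omega_0(K')\le\frac{12\sigma}\theta\,\mathcal R(K').$$

The selected output has $\rho\le\rho^*+2\sum|\hat\rho-\rho|$, where the sum has at most $\Lambda^2$ terms. Since (D.1) gives $\mathcal R(K')\le C\Lambda\,\mathcal R(K)$, the residual bound follows.

Each segment uses $O(K')$ oracle calls, for a total of $O(K)$. Summing $K'+\mu^{-3}$ over the grid gives $O(K^{3/2})$ projections. ∎
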